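\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}

\title{Wilks Phenomenon in Functional Stochastic Block Model\\ at Arbitrary Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
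We study nonparametric testing in the functional stochastic block model, where a curve observed at each of $n$ vertices determines the distribution of its community label. Shang, Sang, Feng and Jin (2024) obtained a Wilks-type limit for a variational penalized likelihood ratio. They require expected degrees above $(\log n)^\psi$ with $\psi>2$, so that every label can be recovered. We correct the statistic for clustering errors and prove the Wilks limit with no condition on the edge probabilities, for both simple and composite hypotheses. The bandwidth may be $n^{-c}$ for any $0<c<2/3$, whereas the earlier range lies inside $(0,1/5)$, and the exponent $2/3$ cannot be increased. The two statistics are asymptotically equivalent under the conditions of the earlier theorem. The new test is equivalent to the test with known labels as soon as the degrees diverge. For testing the significance of the curves, it attains the minimax separation rate of the known-label problem whenever the clustering is informative. This includes two symmetric communities of bounded degree above the Kesten--Stigum threshold.
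\end{abstract}

\section{Introduction}

The stochastic block model (SBM) of \cite{holland} explains the edges of a network by hidden community labels. When the vertices also carry covariates, one would like to know how the covariates are related to those labels. \cite{weng} linked the two by a multinomial logistic regression. \cite{ssfj} allowed the covariates to be curves, and tested whether the resulting slope function equals a given function or is a polynomial. Their main result, Theorem 5.6, is a Wilks phenomenon in the sense of \cite{fan}: a variational penalized likelihood ratio test (PLRT) statistic is asymptotically normal after centering and scaling by its degrees of freedom. For observed responses, such a limit and the minimax optimality of the PLRT were established by \cite{shangcheng}.

The network results rely on the graph revealing every label. \cite{bickel} and \cite{weng} assume that the expected degree dominates $\log n$, and \cite{ssfj} assume that it dominates $(\log n)^\psi$ for some $\psi>2$. Community detection itself needs far less. All but a vanishing fraction of the labels can be found whenever the degrees diverge (\citealp{abbe,liu}), and a positive correlation with the truth is possible at bounded degree (\citealp{massoulie,mns}). Tests of independence between a network and its covariates are also available (\citealp{fosdick,fuchs}). They do not address a null hypothesis with a nonzero slope, under which the covariates and the graph are dependent and clustering errors bias the regression.

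We treat the estimated labels as misclassified responses and fit the confusion matrix as a nuisance parameter. This device is classical for independent data; see \cite{hausman} and the three-step latent class methods of \cite{bolck} and \cite{vermunt}. In a network, the errors are dependent, and their confusion matrix is random and need not be identifiable. We show that exchangeability within communities is enough to deal with these difficulties.

This article makes three contributions. Firstly, we prove the Wilks limit for the corrected statistic at every sparsity level, whatever the accuracy of the clustering. Without the correction, a true null hypothesis can be rejected with probability tending to one at any degree $o(\log n)$. Secondly, we allow the effective dimension to grow as $n^c$ for every $c<2/3$, under a fourth-moment condition and with no bound on eigenfunctions. The exponent $2/3$ is known for unpenalized parametric models (\citealp{portnoy,he}); see \cite{chardon} for logistic regression with Gaussian design. We show that it is also the exact exponent here. Thirdly, we prove that the minimax rate of the known-label significance test remains attainable when a constant fraction of the labels is wrong.

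Section \ref{sec:model} recalls the model, Section \ref{sec:test} defines the test, and Section \ref{sec:alg} describes its computation. The theorems are stated in Section \ref{sec:theory}, and Section \ref{sec:end} discusses their scope. The proofs follow in the supplementary material.

\section{Functional Stochastic Block Model}\label{sec:model}

Fix integers $K,m\ge1$. Vertex $i$ carries an observed curve $X_i\in L^2[0,1]$ and a hidden label $Z_i\in[K]=\{0,\ldots,K\}$. The pairs $(X_i,Z_i)$, $1\le i\le n$, are i.i.d. Let $\cH=\RR^K\times(H^m[0,1])^K$, where $H^m$ is the Sobolev space of order $m$. For $\eta=(\alpha,\beta)\in\cH$, define the vectors $R_i\eta,\,W_i(\eta)\in\RR^{K+1}$ by
\[
(R_i\eta)_0=0,\qquad (R_i\eta)_k=\alpha_k+\int_0^1X_i(t)\beta_k(t)\,dt,\qquad
W_{ia}(\eta)=\frac{e^{(R_i\eta)_a}}{\sum_{b\in[K]}e^{(R_i\eta)_b}},
\]
for $1\le k\le K$ and $a\in[K]$. In the model of \cite{ssfj}, the labels and the symmetric adjacency matrix $A$ satisfy
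\begin{equation}\label{model}
P(Z|X)=\prod_{i=1}^nW_{iZ_i}(\eta),\qquad
P(A|Z,X)=\prod_{i<j}B_{Z_iZ_j}^{A_{ij}}(1-B_{Z_iZ_j})^{1-A_{ij}}.
\end{equation}
We let the symmetric matrix $B$ depend on $n$ in an arbitrary way. Two bilinear forms on $\cH$ will be used:
\[
V(\eta,\tilde\eta)=\E\big[(R_1\eta)^\top R_1\tilde\eta\big],\qquad
J(\eta,\tilde\eta)=\sum_{k=1}^K\int_0^1\beta_k^{(m)}(t)\tilde\beta_k^{(m)}(t)\,dt .
\]
Write $V(\eta)=V(\eta,\eta)$ and $J(\eta)=J(\eta,\eta)$. For a probability vector $p$, let $\Sigma(p)=\operatorname{diag}(p)-pp^\top$.

\section{Corrected Variational Testing}\label{sec:test}

Let $\cH_0$ be a fixed finite-dimensional affine subspace of $\cH$. We test
\begin{equation}\label{null}
H_0:\eta\in\cH_0\quad\text{vs.}\quad H_1:\eta\notin\cH_0,
\end{equation}
with $B$ unspecified. This covers the simple hypothesis $\eta=\eta^0$, the significance hypothesis $\beta=0$, and the composite hypothesis that the slopes are polynomials of a given degree.

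Let $\widehat Z\in[K]^n$ be a clustering of the graph. With $\theta=(B,\eta)$, let $\ell_{n,\lambda}(A,Z,X;\theta)$ be the negative log-likelihood in (\ref{model}) plus $\frac\lambda2J(\eta)$. The statistic of \cite{ssfj} is
\begin{equation}\label{old}
\mathrm{PLRT}_{n,\lambda}=\ell_{n,\lambda}(A,\widehat Z,X;\theta^0)-\ell_{n,\lambda}(A,\widehat Z,X;\tilde\theta),
\end{equation}
where $\tilde\theta$ is their variational estimator. It uses $\widehat Z$ as though it were $Z$.

We use instead a working model in which label $a$ is reported as $b$ with probability $M_{ab}$, for an unknown stochastic matrix $M$. Its mean-field variational criterion is
\begin{equation}\label{var}
\min_{Q}\ \E_{Z\sim Q}\Big[\log Q(Z)-\sum_{i=1}^n\log\{W_{iZ_i}(\eta)M_{Z_i\widehat Z_i}\}\Big]
=-\sum_{i=1}^n\log q_{i\widehat Z_i},\qquad q_i=M^\top W_i(\eta).
\end{equation}
Here $Q$ ranges over product measures, and equality holds because the working posterior is one. Let $\widehat q=(\widehat q_1,\ldots,\widehat q_n)$ minimize (\ref{var}) over $M$ and $\eta\in\cH_0$, at the numerical precision given in Section \ref{sec:alg}.

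As in the smooth tests of \cite{neyman}, we compare the null fit with its exponential tilts. For an array $q$ of positive probability vectors and $\delta\in\cH$, put
\begin{equation}\label{T}
f_q(\delta)=\sum_{i=1}^n\Big\{(R_i\delta)_{\widehat Z_i}-\log\sum_{b\in[K]}q_{ib}e^{(R_i\delta)_b}\Big\}-\frac\lambda2J(\delta),
\qquad T(q)=\sup_{\delta\in\cH}f_q(\delta).
\end{equation}
If $q_i=W_i(\eta^0)$, the sum in (\ref{T}) is the log-likelihood ratio of $\eta^0+\delta$ to $\eta^0$. The corrected PLRT is $T(\widehat q)$.

To calibrate it, consider the eigenvalues of the quadratic form $I_q(\delta)=\sum_i(R_i\delta)^\top\Sigma(q_i)R_i\delta$ relative to $I_q+\lambda J$. They lie in $[0,1]$, and at most $nK$ are nonzero. Let $\tau_k(q)$ be the sum of their $k$th powers, and set
\[
S(q)=\frac{2T(q)-\tau_1(q)}{\sqrt{2\tau_2(q)}},\qquad S_n=S(\widehat q).
\]
We reject $H_0$ when $S_n$ exceeds the upper standard normal quantile of the desired level.

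\section{Estimation Algorithms}\label{sec:alg}

Any community detection algorithm that sees only $A$ can supply $\widehat Z$. We run it after renumbering the vertices uniformly at random. If a cluster has fewer than $\epsilon_0n$ vertices, for a small constant $\epsilon_0>0$, we fill it with vertices drawn at random from the largest cluster.

For the null fit, fix affine coordinates on $\cH_0$. Let $\cC_n$ be the set of arrays $q_i=M^\top W_i(\eta)$ such that the entries of $M$ and the coordinates of $\eta\in\cH_0$ lie in $n^{-2}\mathbb Z\cap[-n,n]$, and $\min_{i,b}q_{ib}\ge1/\log n$. We define $\widehat q$ as a minimizer of (\ref{var}) over $\cC_n$. This set has polynomial size, so $\widehat q$ is computable in polynomial time. For a simple hypothesis the criterion is convex in $M$. For the hypothesis $\beta=0$, every $\widehat q_i$ is the vector of cluster proportions.

Finally, (\ref{T}) is a penalized multinomial regression with offsets $\log\widehat q_i$. It is concave, and the representer theorem (\citealp{yuancai}) makes it finite-dimensional. The numbers $\tau_1$ and $\tau_2$ are the traces of the hat matrix of the first reweighted least squares step and of its square.

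\section{Asymptotic Analysis}\label{sec:theory}

We first derive the null distribution of $S_n$, then compare it with the known-label statistic and with (\ref{old}), and finally study its power. We work under the following conditions.

\begin{assumption}\label{A1}
For a constant $w>0$, the true parameter satisfies $\min_aW_{1a}(\eta)\ge w$ almost surely.
\end{assumption}

\begin{assumption}\label{A2}
$\E\|X_1\|_{L^2}^2<\infty$ and $V$ is positive definite. There is a complete system $(\varphi_\nu)_{\nu\ge1}$ in $\cH$ with $V(\varphi_\nu,\varphi_\mu)=1_{\{\nu=\mu\}}$ and $J(\varphi_\nu,\varphi_\mu)=\gamma_\nu1_{\{\nu=\mu\}}$, where $1+\gamma_\nu\asymp\nu^{2\zeta}$ for some $\zeta>1/2$.
\end{assumption}

\begin{assumption}\label{A3}
For a constant $C$, $\E|R_1\delta|^4\le CV(\delta)^2$ for all $\delta\in\cH$.
\end{assumption}

\begin{assumption}\label{A4}
Given $Z$, the vector $\widehat Z$ is independent of $X$, and its law is invariant under the vertex permutations that preserve $Z$. With probability tending to one, every cluster has at least $\epsilon_0n$ vertices.
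\end{assumption}

\begin{remark}
Assumptions \ref{A1}--\ref{A3} follow from Assumptions 1--4 of \cite{ssfj}. Indeed, those make $V$ equivalent to the Fisher information form, in which $\alpha$ and $\beta$ are orthogonal. We do not need their centering condition, their exponential tail bound, or their eigenfunction bound $\|\varphi_\nu\|_\infty\le C\nu^\kappa$. Assumption \ref{A4} holds for every $B$ by the construction in Section \ref{sec:alg}. It still holds after the clusters are renamed to match the true communities, as is customary when defining consistency.
\end{remark}

Let $n_a=\#\{i:Z_i=a\}$, and let $M^*_{ab}=\#\{i:Z_i=a,\widehat Z_i=b\}/n_a$ be the realized confusion matrix, with a uniform row if $n_a=0$. The working model is false in general. The next lemma shows that it nevertheless dominates the true law up to a polynomial factor.

\begin{lemma}\label{L:dom}
Under Assumption \ref{A4}, for every stochastic matrix $M$ and $y\in[K]^n$,
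\[
\PP(\widehat Z=y,\ M^*=M\mid X)\le(n+1)^{(K+1)^2}\prod_{i=1}^n\big(M^\top W_i(\eta)\big)_{y_i}.
\]
\end{lemma}

Let $h=(\lambda/n)^{1/(2\zeta)}$ be the bandwidth. Our main result is the following.

\begin{theorem}\label{T:main}
Suppose Assumptions \ref{A1}--\ref{A4} hold and $h\asymp n^{-c}$ with $0<c<2/3$. For every sequence of block probability matrices $B$, under $H_0$ in (\ref{null}),
\[
S_n\overset{d}{\to}N(0,1).
\]
Moreover, $\tau_1(\widehat q)\asymp\tau_2(\widehat q)\asymp h^{-1}$ with probability tending to one.
\end{theorem}

Equivalently, $(2\tau_1/\tau_2)T(\widehat q)$ is approximately $\chi^2$ with $\tau_1^2/\tau_2$ degrees of freedom. For comparison, Theorem 5.6 of \cite{ssfj} takes $B=\rho_n\bar B$, where $\bar B$ has distinct columns and $n\rho_n\gg(\log n)^\psi$ with $\psi>2$. It also assumes $2\zeta>6\kappa+3$,
\begin{equation}\label{oldrange}
\max\Big\{\frac4{16\zeta-24\kappa-11},\frac2{4\zeta+1}\Big\}<c<\frac1{6\kappa+5},
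\end{equation}
the absence of label symmetries in $\theta^0$, and an a priori bound on the variational estimator. In their example $\kappa=1$, $\zeta=m+1$, these conditions force $m\ge5$. Theorem \ref{T:main} needs none of them.

The next theorem shows that the correction costs nothing when the clustering is accurate. Let $S_n^{\circ}$ be $S_n$ computed with $Z$ in place of $\widehat Z$. Let $\varrho_\nu$ be the eigenvalues of $J$ relative to the Fisher form $\E[(R_1\delta)^\top\Sigma(W_1(\eta))R_1\delta]$, and put $m_k=\sum_\nu h(1+h^{2\zeta}\varrho_\nu)^{-k}$. These are the constants of \cite{ssfj}, up to a negligible $O(h)$ contribution from the intercepts.

\begin{theorem}\label{T:oracle}
Assume the conditions of Theorem \ref{T:main}, and let $H_0$ hold.
\begin{itemize}
\item[(1).] If $n^{-1}\#\{i:\widehat Z_i\ne Z_i\}\to0$ in probability, then $S_n-S_n^\circ\to0$ in probability.
\item[(2).] If $\PP(\widehat Z=Z)\to1$, then
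\begin{equation}\label{oldlimit}
\sqrt{\frac{2h}{m_2}}\Big(T(\widehat q)-\frac{m_1}{2h}\Big)\overset{d}{\to}N(0,1).
\end{equation}
\item[(3).] In the setting of (2), let $\theta=\theta^0$, $\cH_0=\{\eta^0\}$ and $2/(4\zeta+1)<c<1/4$. If $\tilde\theta$ is any estimator for which $\mathrm{PLRT}_{n,\lambda}$ has the limit (\ref{oldlimit}), then $T(\widehat q)-\mathrm{PLRT}_{n,\lambda}=o_\PP(h^{-1/2})$.
\end{itemize}
\end{theorem}

Suppose $B=\rho_n\bar B$ with $\rho_n\to0$, where $\bar B$ is positive with distinct rows. Then a clustering as in (1) is available whenever $n\rho_n\to\infty$ (\citealp{abbe}; \citealp{liu}, Corollary 3.7). In that case the test has the limiting power of the known-label test against all contiguous alternatives, including mixtures. The range in (3) contains (\ref{oldrange}), so the two statistics are equivalent wherever the earlier theorem applies.

Neither the correction nor the bound on $c$ can be removed.

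\begin{proposition}\label{P:sharp}
Let $K=1$, let Assumptions \ref{A1}--\ref{A4} and $H_0$ hold, and let $h\asymp n^{-c}$.
\begin{itemize}
\item[(1).] Suppose $0<c<2/3$, $\cH_0=\{\eta^0\}$ with $\beta^0\ne0$, and $n\max_{a,b}B_{ab}=o(\log n)$. Let $\widehat Z$ be computed from $A$ and independent randomization, up to the naming of the clusters. Then the uncorrected statistic $S(q)$, with $q_i=W_i(\eta^0)$, tends to $\infty$ in probability.
\item[(2).] Suppose $2/3<c<1$, $\cH_0=\{\beta=0\}$, and both clusters have size $n/2$. Then $S_n\to\infty$ in probability.
\end{itemize}
\end{proposition}

For the power analysis, let $\cH_0$ be either $\{\beta=0\}$ or a single point. Suppose that some point of $\cH_0$ satisfies Assumption \ref{A1} with $2w$ in place of $w$. Fix $C_0>0$. Let $\mathcal A(r)$ be the set of $\eta=\eta^0+\Delta$ that satisfy Assumption \ref{A1} and for which $\eta^0\in\cH_0$ and
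\begin{equation}\label{alt}
V(\Delta)\ge r^2,\qquad J(\Delta)\le C_0,\qquad \E\big[W_1(\eta^0)(R_1\Delta)^\top\big]=0 .
\end{equation}
For the hypothesis $\beta=0$, the last condition is no restriction. It only selects $\eta^0=(\alpha+\E\int X_1\beta,\,0)$, and then $V(\Delta)=\sum_k\operatorname{Var}(\int X_1\beta_k)$. For a simple hypothesis it imposes at most $K(K+1)$ linear constraints, which reflect the fitting of $M$.

\begin{theorem}\label{T:power}
Let Assumptions \ref{A2}--\ref{A4} hold, and let $h\asymp n^{-2/(4\zeta+1)}$ and $r_n^*=n^{-2\zeta/(4\zeta+1)}$.
\begin{itemize}
\item[(1).] Let the true parameter be any sequence $\eta_n\in\mathcal A(r_n)$ with $r_n/r_n^*\to\infty$. Suppose that, with probability tending to one, the smallest singular value of $M^*$ exceeds a positive constant. Then $S_n\to\infty$ in probability.
\item[(2).] Suppose $\|X_1\|_{L^2}$ is bounded and $r_n/r_n^*\to0$. For every $B$ and every test based on $(A,Z,X)$, the maximal type I error plus the maximal type II error over $\mathcal A(r_n)$ is at least $1-o(1)$.
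\end{itemize}
\end{theorem}

This bandwidth is covered by Theorem \ref{T:main} for every $\zeta>1/2$, while (\ref{oldrange}) always excludes it. The condition on $M^*$ can hold at bounded degree. Take $K=1$, $\PP(Z_1=1)=\frac12+o(n^{-1/2})$, $B_{00}=B_{11}=a/n$ and $B_{01}=b/n$. The law of $(A,Z)$ is then within $o(1)$ in total variation of the symmetric SBM. Suppose $(a-b)^2>2(a+b)$, which is the Kesten--Stigum condition. The polynomial-time algorithms of \cite{massoulie} and \cite{mns} then label a fraction at least $\frac12+\epsilon$ of the vertices correctly, up to renaming, with probability tending to one. Hence $|\det M^*|=|M^*_{00}+M^*_{11}-1|\ge\epsilon$ with probability tending to one, and part (1) applies.

\section{Conclusions}\label{sec:end}

The Wilks phenomenon in the functional SBM does not depend on community recovery once the confusion matrix is fitted. The graph enters the proof of Theorem \ref{T:main} only through Assumption \ref{A4}. The theorem therefore also covers weighted and degree-corrected networks that, given the labels, are exchangeable within communities and independent of the curves.

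The results have some limits. The matrix $B$ is a nuisance parameter and is not tested, and the clustering must not use the curves. Minimax optimality is proved in all directions for the significance hypothesis, but only on a subspace of finite codimension for a simple hypothesis. We have not proved it for the polynomial hypothesis.

\begin{thebibliography}{99}\small
\bibitem[Abbe and Sandon(2015)]{abbe} Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. \emph{FOCS}, 670--688.
\bibitem[Bickel et al.(2013)]{bickel} Bickel, P., Choi, D., Chang, X. and Zhang, H. (2013). Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. \emph{Ann. Statist.} 41, 1922--1943.
\bibitem[Bolck et al.(2004)]{bolck} Bolck, A., Croon, M. and Hagenaars, J. (2004). Estimating latent structure models with categorical variables: one-step versus three-step estimators. \emph{Political Analysis} 12, 3--27.
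\bibitem[Chardon et al.(2026)]{chardon} Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
\bibitem[Cover and Thomas(2006)]{cover} Cover, T. and Thomas, J. (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.
\bibitem[Fan et al.(2001)]{fan} Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. \emph{Ann. Statist.} 29, 153--193.
\bibitem[Fosdick and Hoff(2015)]{fosdick} Fosdick, B. and Hoff, P. (2015). Testing and modeling dependencies between a network and nodal attributes. \emph{J. Amer. Statist. Assoc.} 110, 1047--1056.
\bibitem[Fuchs-Kreiss and Levin(2025)]{fuchs} Fuchs-Kreiss, A. and Levin, K. (2025). Testing for correlation between network structure and high-dimensional node covariates. arXiv:2509.03772.
\bibitem[Hall(1984)]{hall} Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14, 1--16.
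\bibitem[Hausman et al.(1998)]{hausman} Hausman, J., Abrevaya, J. and Scott-Morton, F. (1998). Misclassification of the dependent variable in a discrete-response setting. \emph{J. Econometrics} 87, 239--269.
\bibitem[He et al.(2021)]{he} He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. \emph{Biometrika} 108, 741--748.
\bibitem[Holland et al.(1983)]{holland} Holland, P., Laskey, K. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. \emph{Social Networks} 5, 109--137.
\bibitem[Ingster(1993)]{ingster} Ingster, Yu. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. \emph{Math. Methods Statist.} 2.
\bibitem[Liu et al.(2026)]{liu} Liu, B., Wang, J. and Yue, M.-C. (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.
\bibitem[Massouli\'e(2014)]{massoulie} Massouli\'e, L. (2014). Community detection thresholds and the weak Ramanujan property. \emph{STOC}, 694--703.
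\bibitem[Mossel et al.(2018)]{mns} Mossel, E., Neeman, J. and Sly, A. (2018). A proof of the block model threshold conjecture. \emph{Combinatorica} 38, 665--708.
\bibitem[Neyman(1937)]{neyman} Neyman, J. (1937). ``Smooth test'' for goodness of fit. \emph{Skand. Aktuarietidskr.} 20, 149--199.
\bibitem[O'Donnell(2014)]{odonnell} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Portnoy(1988)]{portnoy} Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.
\bibitem[Shang and Cheng(2015)]{shangcheng} Shang, Z. and Cheng, G. (2015). Nonparametric inference in generalized functional linear models. \emph{Ann. Statist.} 43, 1742--1773.
\bibitem[Shang et al.(2024)]{ssfj} Shang, Z., Sang, P., Feng, Y. and Jin, C. (2024). Variational nonparametric inference in functional stochastic block model. arXiv:2407.00564.
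\bibitem[Tropp(2015)]{tropp} Tropp, J. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 1--230.
\bibitem[Vermunt(2010)]{vermunt} Vermunt, J. (2010). Latent class modeling with covariates: two improved three-step approaches. \emph{Political Analysis} 18, 450--469.
\bibitem[Weng and Feng(2022)]{weng} Weng, H. and Feng, Y. (2022). Community detection with nodal information: likelihood and its variational approximation. \emph{Stat} 11, e428.
\bibitem[Yuan and Cai(2010)]{yuancai} Yuan, M. and Cai, T. (2010). A reproducing kernel Hilbert space approach to functional linear regression. \emph{Ann. Statist.} 38, 3412--3444.
\end{thebibliography}

\newpage
\begin{center}\large Supplementary Material\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Notation and Preliminary Lemmas}

Assumptions \ref{A1}--\ref{A4} are in force, with $\epsilon_0<w$ without loss of generality, and $n$ is large. In all lemmas the true $\eta$ may depend on $n$ and need not satisfy $H_0$. We write $Y=\widehat Z$, and $e_b$ for the $b$th unit vector. Positive constants $C,c_1$ may change from line to line and do not depend on $n$, $X$, $M$ or $q$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|_{\op}$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_1$. Put
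\[
d=1/h,\qquad \Lambda=1+d^2/n,\qquad t_n=e^{-\sqrt{\log n}}.
\]
We write $x\prec y$ if $|x|\le t_n^{-C}y$. The factor $t_n^{-C}=n^{o(1)}$ absorbs all powers of $\log n$. Unless stated otherwise, $0<c<2/3$, so that for some $\epsilon>0$,
\begin{equation}\label{gap}
\Lambda\le n^{-\epsilon}\sqrt d .
\end{equation}
For probability vectors $p,q$, and $v\in\RR^{K+1}$ with $v_0=0$,
\begin{equation}\label{sigma}
\frac{\min_bp_b}{K+1}|v|^2\le v^\top\Sigma(p)v\le|v|^2,\qquad \|\Sigma(p)-\Sigma(q)\|_{\op}\le3|p-q|.
\end{equation}

Let $\cM_n$ be the set of values that $M^*$ can take when all clusters have size at least $\epsilon_0n$. Then $|\cM_n|\le(n+1)^{(K+1)^2}$ and $\PP(M^*\in\cM_n)\to1$. For $M\in\cM_n$, put $p_i=M^\top W_i(\eta)$. Every column of $M$ has an entry at least $\epsilon_0$, so $p_{ib}\ge w_0:=w\epsilon_0$. Give $\cH$ the inner product
\[
\langle\delta,\delta'\rangle_M=n\E\big[(R_1\delta)^\top\Sigma(p_1)R_1\delta'\big]+\lambda J(\delta,\delta').
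\]
By (\ref{sigma}), its norm is equivalent, uniformly in $M$ and $n$, to the Hilbert norm $\|\delta\|_0^2=nV(\delta)+\lambda J(\delta)$. We usually omit the subscript $M$, and adjoints refer to this inner product.

Let $F=F_M$ be the operator that represents the first term of $\langle\cdot,\cdot\rangle_M$. Then $0\preceq F\preceq I$, and $I-F$ represents $\lambda J$. By the min--max principle,
\begin{equation}\label{traces}
\tr F^k\asymp\sum_\nu(1+h^{2\zeta}\gamma_\nu)^{-k}\asymp d,\qquad k=1,2.
\end{equation}
Define the residuals, the score, the leverages and the set of low-leverage vertices by
\[
\varepsilon_i=e_{Y_i}-p_i,\qquad s=\sum_{i=1}^nR_i^*\varepsilon_i,\qquad
L_i=\frac1n\sum_\nu\frac{|R_i\varphi_\nu|^2}{1+h^{2\zeta}\gamma_\nu},\qquad \cG=\{i:L_i\le t_n\}.
\]
Since $L_i$ is the squared Hilbert--Schmidt norm of $R_i$ for $\|\cdot\|_0$, we have $\|R_i\|_{\HS}^2\le CL_i$. Assumption \ref{A3} and Minkowski's inequality give $\E L_1^2\le Cd^2/n^2$.

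Let $\pi_a=\PP(Z_1=a)\ge w$. We use the following consequence of Assumption \ref{A4} repeatedly. Given $(Z,Y)$, the matrix $M^*$ is fixed and the $X_i$ are independent. Moreover, $X_i$ has the law of $X_1$ given $Z_1=Z_i$, whose density with respect to the law of $X_1$ is at most $1/w$.

\begin{proof}[Proof of Lemma \ref{L:dom}]
Suppose that $(z,y)$ has confusion matrix $M$. Under the permutations that preserve $z$, the orbit of $y$ has
\[
\prod_a\binom{n_a}{n_aM_{a0},\ldots,n_aM_{aK}}\ge(n+1)^{-(K+1)^2}\prod_{i=1}^nM_{z_iy_i}^{-1}
\]
elements. The inequality is the lower bound on the size of a type class (\citealp{cover}, Theorem 11.1.3). Given $Z=z$ and $X$, all points of the orbit are equally likely. Thus $\PP(Y=y\mid Z=z,X)\le(n+1)^{(K+1)^2}\prod_iM_{z_iy_i}$. Multiply by $\prod_iW_{iz_i}(\eta)$, sum over such $z$, and enlarge the sum on the right to all $z\in[K]^n$.
\end{proof}

\begin{lemma}\label{L:design}
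Let $0<c<1$. For $M\in\cM_n$, put $E_0=\sum_{i\in\cG}R_i^*\Sigma(p_i)R_i-F$. Let $\Omega_M$ be the set of $X$ for which
\begin{gather}
\sum_iL_i^2\le\Lambda\log n,\qquad \max_i\|X_i\|_{L^2}\le n,\label{O1}\\
\Big|\sum_{i\in\cG}|R_i\delta|^2-nV(\delta)\Big|\le\tfrac14\|\delta\|_0^2\quad\text{for all }\delta\in\cH,\label{O2}\\
\|E_0\|_{\HS}^2+|\tr E_0|+|\tr(E_0F)|\le\Lambda/t_n^2.\label{O3}
\end{gather}
Then $\PP(M^*\in\cM_n,\ X\in\Omega_{M^*})\to1$.
\end{lemma}

\begin{proof}
Markov's inequality gives (\ref{O1}).

For (\ref{O2}) we use the intrinsic-dimension Bernstein inequality (\citealp{tropp}, Theorem 7.7.1). It concerns independent centered self-adjoint matrices $\Xi_i$ with $\|\Xi_i\|_{\op}\le t$ and $\sum_i\E\Xi_i^2\preceq U$. For $x\ge\|U\|_{\op}^{1/2}+t/3$, it states that
\[
\PP\Big(\Big\|\sum_i\Xi_i\Big\|_{\op}\ge x\Big)\le\frac{8\tr U}{\|U\|_{\op}}\exp\Big(-\frac{x^2/2}{\|U\|_{\op}+tx/3}\Big).
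\]
Work in the norm $\|\cdot\|_0$. Let $\Xi_i$ be $R_i^*R_i1_{\{i\in\cG\}}$, centered and compressed to the span of $\varphi_1,\ldots,\varphi_N$. We may take $t=t_n$ and $U=t_n\operatorname{diag}\{(1+h^{2\zeta}\gamma_\nu)^{-1}\}$. At $x=1/8$ the bound is $Cd\,e^{-c_1/t_n}=o(1)$, uniformly in $N$, and we let $N\to\infty$. By Assumption \ref{A3}, the truncation changes the mean by
\[
n\E\big[|R_1\delta|^21_{\{L_1>t_n\}}\big]\le CnV(\delta)\,\PP(L_1>t_n)^{1/2}\le\frac{Cd}{nt_n}\|\delta\|_0^2=o(1)\|\delta\|_0^2 .
\]

For (\ref{O3}), condition on $(Z,Y)$ and hold $M=M^*$ fixed. The operators $g_i=R_i^*\Sigma(p_i)R_i1_{\{i\in\cG\}}$ have $\|g_i\|_1\le CL_i$. Hence $\sum g_i$ (in Hilbert--Schmidt norm), $\sum\tr g_i$ and $\sum\tr(g_iF)$ have conditional variances at most $Cn\E L_1^2\le C\Lambda$. The conditional mean of $\sum g_i$ is $\sum_an_a\E[g_1|Z_1=a]$. In trace norm it differs from $n\E g_1$ by at most $C\max_a|n_a-n\pi_a|\,\E L_1=O_\PP(\sqrt\Lambda)$. Finally, $0\preceq F-n\E g_1\preceq I$, and this operator has trace at most $Cn\E L_1^2/t_n\le C\Lambda/t_n$. The same bound therefore holds for its squared Hilbert--Schmidt norm.
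\end{proof}

\section{Expansion under the Working Model}

Fix $M\in\cM_n$ and $X\in\Omega_M$. Let $P_M$ be the law under which the $Y_i$ are independent with distributions $p_i$. In this section, means and variances refer to $P_M$. An event is \emph{overwhelming} if its $P_M$-probability is at least $1-e^{-c_1\log^2n}$.

Hypercontractivity on finite product spaces with atoms of mass at least $w_0$ (\citealp{odonnell}, Theorem 10.21) gives $\|g\|_{L^x}\le(x/w_0)^{k/2}\|g\|_{L^2}$ for $x\ge2$ and every polynomial $g$ of degree at most $k$ in the $\varepsilon_i$. Take $x=\log^2n$ and apply Markov's inequality. For $k\le3$, overwhelmingly,
\begin{equation}\label{hyper}
|g|\le C\|g\|_{L^2}\log^kn .
\end{equation}
We also use the elementary bound $\operatorname{Var}(\varepsilon^\top\mathsf H\varepsilon)\le C\|\mathsf H\|_{\HS}^2$ for quadratic forms in the stacked vector $\varepsilon$.

For $q\in\cC_n$ and $u\in\cH$, define
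\begin{gather*}
D(q)^2=\sum_{i=1}^n|p_i-q_i|^2,\qquad \cR=\Lambda+D(q)\sqrt\Lambda,\qquad
\|u\|_n^2=\sum_{i=1}^n|R_iu|^2+\lambda J(u),\\
\Gamma(q)=\sup_{u\in\cH}\Big\{\sum_{i=1}^n(p_i-q_i)^\top R_iu-\|u\|_n^2\Big\}\ge0.
\end{gather*}

\begin{lemma}\label{L:fit}
Overwhelmingly, $D(\widehat q)\le4\{1+\min_{q\in\cC_n}D(q)\}\log n$.
\end{lemma}

\begin{proof}
Let $q^\circ$ attain the minimum. Put $l(q)=\sum_i\log(q_{iY_i}/p_{iY_i})$ and $x=D(q^\circ)^2\log n+\log^2n$. The entries of $q^\circ$ are at least $1/\log n$, so
\[
\E e^{-l(q^\circ)}=\prod_i\Big\{1+\sum_b\frac{(p_{ib}-q^\circ_{ib})^2}{q^\circ_{ib}}\Big\}\le e^{D(q^\circ)^2\log n}.
\]
Hence $l(\widehat q)\ge l(q^\circ)\ge-x$ overwhelmingly. For any $q$, we have $\E e^{l(q)/2}=\prod_i\sum_b\sqrt{p_{ib}q_{ib}}\le e^{-D(q)^2/8}$. If $D(q)^2\ge12x$, this gives $P_M\{l(q)\ge-x\}\le e^{-x}$. A union bound over $\cC_n$ shows that $D(\widehat q)^2<12x$ overwhelmingly.
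\end{proof}

\begin{lemma}\label{L:exp}
Overwhelmingly, the following hold for all $q\in\cC_n$.
\begin{itemize}
\item[(a)] $\tau_1(q)-\tr F\prec\cR$ and $\tau_2(q)-\tr F^2\prec\cR+\sqrt{d\cR}$.
\item[(b)] $T(q)\ge\frac12\|s\|^2+\Gamma(q)-t_n^{-C}\cR$.
\item[(c)] If $D(q)\le\log^2n$, then $T(q)\le\frac12\|s\|^2+t_n^{-C}\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
By a union bound it suffices to treat one $q$. Write $D=D(q)$. From (\ref{O1}),
\begin{equation}\label{bad}
\sum_{i\notin\cG}(1+\sqrt{L_i}+L_i)\le3t_n^{-2}\sum_iL_i^2\prec\Lambda .
\end{equation}
Put $\widehat F=\sum_{i\in\cG}R_i^*\Sigma(q_i)R_i$, $E=\widehat F-F$ and $G=\widehat F+(I-F)=I+E$. By (\ref{O2}) and (\ref{sigma}), the map $\mathbf R:\delta\mapsto(R_i\delta)_{i\in\cG}$ and the operator $G$ satisfy
\begin{equation}\label{G}
\|\mathbf R\|_{\op}\le C,\qquad \|G^{-1}\|_{\op}\le C\log n .
\end{equation}

\emph{Step 1: degrees of freedom.} The operator $E-E_0=\sum_{\cG}R_i^*\{\Sigma(q_i)-\Sigma(p_i)\}R_i$ has operator norm at most $C$. Its trace norm is at most $C\sum_iL_i|p_i-q_i|\prec D\sqrt\Lambda$. Using $\|\cdot\|_{\HS}^2\le\|\cdot\|_{\op}\|\cdot\|_1$ and (\ref{O3}), we get
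\begin{equation}\label{E}
\|E\|_{\HS}^2+|\tr E|+|\tr(EF)|\prec\cR .
\end{equation}
We have the identities
\[
G^{-1}\widehat F-F=(I-G^{-1})(I-F),\qquad I-G^{-1}=G^{-1}E=E-EG^{-1}E.
\]
So $G^{-1}\widehat F-F$ has trace $\prec\cR$ and Hilbert--Schmidt norm $\prec\sqrt\cR$. With (\ref{traces}), this proves (a) for $\tr(G^{-1}\widehat F)^k$ in place of $\tau_k(q)$. The vertices outside $\cG$ add to the information a nonnegative form of rank at most $K|\cG^c|$. By interlacing, each sum of powers changes by at most $K|\cG^c|\prec\Lambda$. This proves (a).

\emph{Step 2: the quadratic term.} Let $s_0=\sum_{\cG}R_i^*\varepsilon_i$. Its covariance is $F+E_0$, which has operator norm at most $C$. The form $\langle s_0,(I-G^{-1})s_0\rangle$ has mean $\tr\{(E-EG^{-1}E)(F+E_0)\}\prec\cR$, by (\ref{O3}) and (\ref{E}). Its variance is at most $C\|\mathbf RG^{-1}E\mathbf R^*\|_{\HS}^2\prec\cR$.

The vector $s-s_0$ is independent of $s_0$. Both the $L^2$ norm of $\|s-s_0\|^2$ and the second moment of $\langle s_0,s-s_0\rangle$ are at most $C\sum_{\cG^c}L_i\prec\Lambda$. By (\ref{hyper}), overwhelmingly,
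\begin{equation}\label{quad}
\langle s_0,G^{-1}s_0\rangle-\|s\|^2\prec\cR .
\end{equation}

\emph{Step 3: higher-order terms.} Let $\delta_0=G^{-1}s_0$ and $r_i=R_i\delta_0$ for $1\le i\le n$. By (\ref{G}), $\E|r_i|^2\le CL_i\log^2n$, and $\sum_{\cG}(p_i-q_i)^\top r_i$ has $L^2$ norm at most $CD\log n$. So, overwhelmingly,
\begin{equation}\label{r}
|r_i|\le C\sqrt{L_i}\log^2n\ \text{ for all }i,\qquad
\sum_{\cG}|r_i|^4+\sum_{\cG^c}|r_i|\prec\Lambda,\qquad
\sum_{\cG}(p_i-q_i)^\top r_i\prec D .
\end{equation}
We claim that, overwhelmingly,
\begin{equation}\label{cubic}
\Psi(r):=\sum_{i\in\cG}\sum_bq_{ib}(r_{ib}-q_i^\top r_i)^3\prec\Lambda .
\end{equation}
For $\iota=(i,b)$ with $i\in\cG$, write $U_\iota=r_{ib}-q_i^\top r_i=\sum_{j\in\cG}a_{\iota j}^\top\varepsilon_j$, where $a_{\iota j}=R_jG^{-1}R_i^*(e_b-q_i)$. By (\ref{G}), the block matrix $(a_{\iota j}^\top)$ has operator norm $\prec1$, and
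\[
|a_{\iota j}|\prec\sqrt{L_iL_j},\qquad \sum_j|a_{\iota j}|^2\prec L_i,\qquad \sum_\iota|a_{\iota j}|^2\prec L_j .
\]
Third moments of independent centered variables add, so
\[
|\E\Psi|\le C\sum_{\iota,j}|a_{\iota j}|^3\prec\sum_{\iota,j}|a_{\iota j}|^2(L_i+L_j)\prec\Lambda .
\]
Resampling $Y_j$ changes $\Psi$ by at most
\[
C\Big|\sum_\iota q_\iota U_\iota^2a_{\iota j}\Big|+C\sum_\iota(|U_\iota|+|a_{\iota j}|)\,|a_{\iota j}|^2 .
\]
By the operator norm bound, the squares of the first term sum over $j$ to $\prec\sum_\iota U_\iota^4$, whose mean is $\prec\sum_iL_i^2\prec\Lambda$. The second term has $L^2$ norm $\prec L_j$, since the leverages in $\cG$ are at most one. The Efron--Stein inequality gives $\operatorname{Var}\Psi\prec\Lambda$. Now (\ref{hyper}) yields (\ref{cubic}).

\emph{Step 4: lower bound.} Put $\psi_i(v)=\log\sum_bq_{ib}e^{v_b}-q_i^\top v$, so that
\[
f_q(\delta)=\sum_i\{(\varepsilon_i+p_i-q_i)^\top R_i\delta-\psi_i(R_i\delta)\}-\tfrac\lambda2J(\delta).
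\]
The derivatives of $\psi_i$ of orders one to four are bounded uniformly in $q_i$ and $v$, and its Hessian is at most $I$. Expand $\psi_i$ to third order for $i\in\cG$, and use its Lipschitz bound for $i\notin\cG$. This gives
\[
f_q(\delta_0)=\tfrac12\langle s_0,G^{-1}s_0\rangle+\sum_{\cG}(p_i-q_i)^\top r_i-\tfrac16\Psi(r)+O\Big(\sum_{\cG}|r_i|^4+\sum_{\cG^c}|r_i|\Big).
\]
By (\ref{quad})--(\ref{cubic}), $f_q(\delta_0)-\frac12\|s\|^2\prec\cR$.

Next, $G\delta_0=s_0$ and $|\nabla\psi_i(v)-\Sigma(q_i)v|\le C|v|^2$. So the derivative of $f_q$ satisfies, for all $u$,
\[
\Big|f_q'(\delta_0)u-\sum_{i=1}^n(p_i-q_i)^\top R_iu\Big|\le C\sum_{\cG}|r_i|^2|R_iu|+C\sum_{\cG^c}|R_iu|\le\tfrac12\|u\|_n^2+t_n^{-C}\Lambda .
\]
Since $f_q(\delta_0+u)\ge f_q(\delta_0)+f_q'(\delta_0)u-\frac12\|u\|_n^2$, taking the supremum over $u$ proves (b).

\emph{Step 5: upper bound by duality.} Let $D\le\log^2n$. Put $g=\sum_{\cG}R_i^*(p_i-q_i)$, $\delta_1=G^{-1}(s_0+g)$ and $r_i'=R_i\delta_1$. By (\ref{G}), $\|g\|\le CD$ and $\|\delta_1-\delta_0\|\le C\log^3n$. Hence $|r_i'|\le C\sqrt{L_i}\log^3n$. It follows that $\max_{\cG}|r_i'|=o(1)$ and $\sum_{\cG}|r_i'|^4\prec\Lambda$. Also $\sum_{\cG}|r_i'-r_i|^2\prec1$, so the Cauchy--Schwarz inequality gives $\Psi(r')-\Psi(r)\prec\sqrt\Lambda$.

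For $i\in\cG$, let $q_i'=q_i+\Sigma(q_i)r_i'$. Its entries are $q_{ib}(1+r'_{ib}-q_i^\top r_i')$, so it is a probability vector. Jensen's inequality gives
\[
\log\sum_bq_{ib}e^{v_b}\ge q_i'^\top v-\mathrm{KL}(q_i'\|q_i)\qquad\text{for every }v .
\]
The definition of $\delta_1$ says that $\sum_{\cG}(e_{Y_i}-q_i')^\top R_i\delta=\lambda J(\delta_1,\delta)$ for all $\delta$. For $i\notin\cG$, the summand in (\ref{T}) is at most $\log(1/q_{iY_i})\le\log\log n$. Therefore, for every $\delta\in\cH$,
\[
f_q(\delta)\le\lambda J(\delta_1,\delta)-\tfrac\lambda2J(\delta)+\sum_{\cG}\mathrm{KL}(q_i'\|q_i)+|\cG^c|\log\log n .
\]
The first two terms total at most $\frac\lambda2J(\delta_1)$. Expanding $(1+x)\log(1+x)=x+x^2/2-x^3/6+O(x^4)$ in the third, we obtain
\[
T(q)\le\tfrac12\langle\delta_1,G\delta_1\rangle-\tfrac16\Psi(r')+C\sum_{\cG}|r_i'|^4+|\cG^c|\log\log n .
\]
The last three terms are $\prec\Lambda$. Finally,
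\[
\langle\delta_1,G\delta_1\rangle=\langle s_0,G^{-1}s_0\rangle+2\sum_{\cG}(p_i-q_i)^\top r_i+\langle g,G^{-1}g\rangle .
\]
Here $\cR\prec\Lambda$ and $\langle g,G^{-1}g\rangle\prec1$, so (\ref{quad}) and (\ref{r}) give (c).
\end{proof}

\section{Null Distribution}

We return to the true law. From now on $p_i$, $F$, $s$, $D$ and $\Gamma$ are evaluated at $M=M^*$. By Lemmas \ref{L:dom} and \ref{L:design}, the probability that a conclusion of Lemma \ref{L:fit} or \ref{L:exp} fails is at most
\begin{equation}\label{transfer}
o(1)+|\cM_n|(n+1)^{(K+1)^2}e^{-c_1\log^2n}=o(1).
\end{equation}
A polynomial factor is too crude to transfer a limit law, so we treat the leading term directly. We use the martingale method for degenerate $U$-statistics, as in \cite{hall}.

\begin{lemma}\label{L:clt}
$(\|s\|^2-\tr F)/\sqrt{2\tr F^2}\overset{d}{\to}N(0,1)$.
\end{lemma}

\begin{proof}
Condition on any sequence of values of $(Z,Y)$ with $M=M^*\in\cM_n$ and $\max_a|n_a-n\pi_a|\le\sqrt n\log n$. These conditions hold with probability tending to one, so it suffices to prove the conditional limit.

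The vectors $\xi_i=R_i^*\varepsilon_i$ are now independent. Let $\mu_i$ and $C_i$ be their means and covariances, and put $\bar\xi_i=\xi_i-\mu_i$. The density bound $1/w$ and Assumption \ref{A3} give
\begin{equation}\label{mom}
C_i\preceq\E\,\xi_i\otimes\xi_i\preceq\frac Cn F,\qquad \|\mu_i\|^2\le\frac Cn,\qquad
\E\langle\bar\xi_i,\delta\rangle^4\le\frac{C\|\delta\|^4}{n^2},\qquad \E\|\bar\xi_i\|^4\le\frac{Cd^2}{n^2}.
\end{equation}
For any function $g$, the conditional mean of $\sum_ig(X_i,Y_i)$ is
\[
\sum_an_a\sum_bM_{ab}\,\E[g(X_1,b)\mid Z_1=a].
\]
If $n_a$ is replaced by $n\pi_a$, this becomes $n$ times the unconditional mean of $\sum_bp_{1b}\,g(X_1,b)$, with $M$ held fixed. That quantity is $0$ for $g=\xi$, and $F$ for $g=\xi\otimes\xi$. Hence, by (\ref{mom}),
\[
\Big\|\sum_i\mu_i\Big\|\le C\log n,\qquad \Big\|\sum_iC_i-F\Big\|_1\le C\Big(1+\frac{d\log n}{\sqrt n}\Big)=o(\sqrt d).
\]
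The variable $\langle\sum\mu_i,\sum\bar\xi_i\rangle$ has variance $O(\log^2n)$, and $\sum\|\bar\xi_i\|^2$ has variance $O(d^2/n)=o(d)$. Therefore
\begin{equation}\label{ustat}
\|s\|^2-\tr F=2\sum_{i<j}\langle\bar\xi_i,\bar\xi_j\rangle+o_\PP(\sqrt d).
\end{equation}

Put $\sigma_j=\sum_{i<j}\bar\xi_i$. The sum in (\ref{ustat}) is a martingale with increments $\langle\sigma_j,\bar\xi_j\rangle$. By (\ref{mom}), $\E\|\sigma_j\|^4\le Cd^2$, so the fourth moments of the increments total $O(d^2/n)=o(d^2)$. The predictable variation is
\[
\sum_j\langle\sigma_j,C_j\sigma_j\rangle=\sum_{i,i'}\langle\bar\xi_i,\bar C_{i\vee i'}\bar\xi_{i'}\rangle,
\qquad \bar C_k=\sum_{j>k}C_j,\quad\|\bar C_k\|_{\op}\le C .
\]
Its mean is $\sum_{i<j}\tr(C_iC_j)=\frac12\tr F^2+o(d)$. Its diagonal part has variance $O(d^2/n)$. The terms with $i<i'$ are uncorrelated, and each has variance $O(d/n^2)$. So the total variance is $o(d^2)$. The martingale central limit theorem and (\ref{traces}) complete the proof.
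\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Round $M^*$ and the true $\eta\in\cH_0$ to the grid, keeping the matrix stochastic. By (\ref{O1}), each $p_i$ changes by at most $Cn^{-2}(1+\|X_i\|_{L^2})\le C/n$. The rounded array lies in $\cC_n$ and has $D\le1$. By Lemma \ref{L:fit} and (\ref{transfer}), $D(\widehat q)\le8\log n$ with probability tending to one, and then $\cR\prec\Lambda$. Lemma \ref{L:exp} and (\ref{gap}) give
\begin{equation}\label{final}
2T(\widehat q)=\|s\|^2+o_\PP(\sqrt d),\qquad \tau_1(\widehat q)=\tr F+o_\PP(\sqrt d),\qquad \tau_2(\widehat q)=\tr F^2+o_\PP(d).
\end{equation}
The theorem follows from Lemma \ref{L:clt} and (\ref{traces}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:oracle}]
(1). The choice $Y=Z$ satisfies Assumption \ref{A4}, with confusion matrix $I$. So (\ref{ustat}) and (\ref{final}) apply to both statistics. Condition on $(Z,Y)$ as in Lemma \ref{L:clt}, along values with $o(n)$ errors, so that $M=M^*\to I$. By (\ref{sigma}), the information forms of $M$ and $I$ have ratio $1+o(1)$ uniformly on $\cH$. Hence $\tr F_M^2/\tr F_I^2\to1$, and $\langle\cdot,\cdot\rangle_M=\langle\Pi\,\cdot,\cdot\rangle_I$ with $\|\Pi-I\|_{\op}\to0$.

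Now take adjoints in $\langle\cdot,\cdot\rangle_I$. Let $x_i$ and $x_i^\circ$ be the centered versions of $R_i^*(e_{Y_i}-M^\top W_i(\eta))$ and $R_i^*(e_{Z_i}-W_i(\eta))$. The two kernels in (\ref{ustat}) differ by
\[
\langle(\Pi^{-1}-I)x_i,x_j\rangle_I+\langle x_i-x_i^\circ,x_j\rangle_I+\langle x_i^\circ,x_j-x_j^\circ\rangle_I .
\]
These differences are uncorrelated over the pairs $i<j$. The covariances of $x_i$ and $x_i^\circ$ have operator norm $O(1/n)$ and trace $O(d/n)$. Moreover,
\[
\E\|x_i-x_i^\circ\|_I^2\le C\big(1_{\{Y_i\ne Z_i\}}+\|M-I\|_{\op}^2\big)\,d/n .
\]
So the sum of the differences has variance $o(d)$, which proves (1).

(2). With probability tending to one, $M^*=I$. Since $\tr F_I^k=m_k/h$, the claim follows from (\ref{final}) and Lemma \ref{L:clt}.

(3). We may take $Y=Z$ and $M=I$. Put $T^\circ=\ell_{n,\lambda}(A,Z,X;\theta^0)-\inf_\theta\ell_{n,\lambda}(A,Z,X;\theta)$. The edges contribute finitely many binomial log-likelihood ratios to $T^\circ$. Each is bounded by its Pearson statistic, so together they are $O_\PP(1)$. The rest of $T^\circ$ is $\sup_\delta\{f_p(\delta)-\langle g,\delta\rangle\}$, where $\langle g,\cdot\rangle=\lambda J(\eta^0,\cdot)$. Since $c>2/(4\zeta+1)$, we have $\|g\|^2\le\lambda J(\eta^0)=o(\sqrt d)$.

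Let $E'=\sum_{i=1}^nR_i^*\Sigma(p_i)R_i-F$. Both $\|E'\|_{\HS}^2$ and $\sum_iL_i^2$ are $O_\PP(d^2/n)$. By the Cauchy--Schwarz inequality,
\[
\sum_i|R_i\delta|^3\le C(1+\|E'\|_{\op})^{1/2}\Big(\sum_iL_i^2\Big)^{1/2}\|\delta\|^3 .
\]
Thus, uniformly on the ball $\|\delta\|^2\le d\log n$,
\[
f_p(\delta)=\langle s,\delta\rangle-\tfrac12\|\delta\|^2+O_\PP\big\{dn^{-1/2}(d\log n)^{3/2}\big\}.
\]
The remainder is $o_\PP(\sqrt d)$ because $c<1/4$. As $\|s-g\|^2=O_\PP(d)$, the concave objective is negative on the boundary of the ball with probability tending to one. It vanishes at $0$, so its supremum is attained inside. Also $\langle s,g\rangle=O_\PP(\|g\|)$. Hence
\[
T^\circ=\tfrac12\|s-g\|^2+o_\PP(\sqrt d)=T(\widehat q)+o_\PP(\sqrt d).
\]

Let $U_n$ and $U_n'$ be $\mathrm{PLRT}_{n,\lambda}$ and $T^\circ$, standardized as in (\ref{oldlimit}). Then $U_n\le U_n'$, and both converge to $N(0,1)$. The nonnegative variable $\arctan U_n'-\arctan U_n$ therefore has mean tending to zero. By tightness, $U_n'-U_n\to0$ in probability.
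\end{proof}

\section{Sharpness and Power}

\begin{proof}[Proof of Proposition \ref{P:sharp}]
(1). Let $\rho=\max_{a,b}B_{ab}$. Given $Z$, a vertex is isolated with probability at least $(1-\rho)^n=n^{-o(1)}$. Two vertices are both isolated with probability at most $(1-\rho)^{-1}$ times the product of their individual probabilities. By Chebyshev's inequality, each community has at least $n^{0.95}$ isolated vertices with probability tending to one.

Given $A$ and the randomization of the algorithm, the true labels of the isolated vertices are exchangeable. Some cluster contains at least half of these vertices. By Chebyshev's inequality for the hypergeometric law, with probability tending to one it contains at least a third of the isolated vertices of each community. Whatever its name, $M^*_{01}+M^*_{10}\ge n^{-0.05}/3$.

The array $q_i=W_i(\eta^0)$ belongs to $\cC_n$, and $p_{i1}-q_{i1}=M^*_{01}q_{i0}-M^*_{10}q_{i1}$. Let $z_i=(1,(R_i\eta^0)_1)^\top$, which is bounded by Assumption \ref{A1}, and let $v_a=\E[q_{1a}z_1]$. The variable $(R_1\eta^0)_1$ is not constant, since $\beta^0\neq0$ and $V$ is positive definite. Therefore $\det(v_0,v_1)=\Cov\{q_{11},(R_1\eta^0)_1\}>0$. Moreover,
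\[
\sum_i(p_{i1}-q_{i1})z_i=n(M^*_{01}v_0-M^*_{10}v_1)+O_\PP(\sqrt n).
\]
For $x\in\RR^2$, the element $u=x_1(1,0)+x_2\eta^0$ has $(R_iu)_1=x^\top z_i$ and $\|u\|_n^2\le Cn|x|^2$. Optimizing over $x$ gives $\Gamma(q)\ge c_1n^{0.9}$ with probability tending to one. On the other hand, $D(q)^2\le2n$, so $\cR\le Cn^{2/3}$. Lemma \ref{L:exp} and (\ref{transfer}) give $T(q)\ge c_1n^{0.9}$ and $\tau_2(q)\le\tau_1(q)\le n^{3/4}$. Hence $S(q)\to\infty$.

(2). Here $\widehat q_i=(\frac12,\frac12)^\top$, and $X$ is independent of $Y$. The $X_i$ are i.i.d.\ and $S_n$ is symmetric in the pairs $(X_i,Y_i)$. We may therefore take $\omega=2Y-1$ to be uniform over balanced sign vectors. This law is at most $n+1$ times the law of independent fair signs.

Let $\mathsf H$ be the $n\times n$ hat matrix, so that $0\preceq\mathsf H\preceq I$ and $\tau_k=\tr\mathsf H^k$. With $x_i=(R_i\delta)_1/2$, the objective is $\sum_i(\omega_ix_i-\log\cosh x_i)-\frac\lambda2J(\delta)$. Evaluate it at the maximizer of its quadratic approximation, where $x=\mathsf H\omega$. We have $y^2/2-\log\cosh y\ge c_1y^4/(1+y^2)$ for all real $y$, and $|\mathsf H\omega|^2\le n$. So the Cauchy--Schwarz inequality gives
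\[
T(\widehat q)\ge\tfrac12\omega^\top\mathsf H\omega+c_1\sum_i\frac{x_i^4}{1+x_i^2}\ge\tfrac12\omega^\top\mathsf H\omega+\frac{c_1|\mathsf H\omega|^4}{2n}.
\]
By (\ref{hyper}) for fair signs, $\omega^\top\mathsf H\omega-\tau_1$ and $|\mathsf H\omega|^2-\tau_2$ are both $O(\sqrt{\tau_2}\log^2n)$ with probability tending to one.

The span of $\{\varphi_\nu:h^{2\zeta}\gamma_\nu\le1\}$ has dimension of order $d$. On it, $\lambda J\le nV$, and (\ref{O2}) gives $I_{\widehat q}\ge nV/8$. Thus $\mathsf H$ has at least $c_1d$ eigenvalues of size $1/9$ or more, and $\tau_2\ge c_1d$. Consequently $S_n\ge c_1d^{3/2}/n-C\log^2n$ with probability tending to one. This bound diverges for $c>2/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:power}]
(1). Write $\eta_n=\eta^0+\Delta$ as in (\ref{alt}), and put $\vartheta=nV(\Delta)$. Then $\vartheta/\sqrt d\to\infty$ and $\lambda\asymp\sqrt d$. Both $R_1\eta_n$ and $R_1\eta^0$ are uniformly bounded; for the hypothesis $\beta=0$, this is because $R_1\eta^0=\E R_1\eta_n$. Applying (\ref{sigma}) along the segment between them gives
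\[
\{W_i(\eta_n)-W_i(\eta^0)\}^\top R_i\Delta\ge c_1|R_i\Delta|^2,\qquad |W_i(\eta_n)-W_i(\eta^0)|\le|R_i\Delta| .
\]
By Assumption \ref{A3}, (\ref{alt}) and Chebyshev's inequality,
\[
\sum_i|R_i\Delta|^2=\vartheta\{1+o_\PP(1)\},\qquad \sum_iW_i(\eta^0)(R_i\Delta)^\top=O_\PP(\sqrt\vartheta).
\]
Rounding $(M^*,\eta^0)$ to the grid shows that $\min_qD(q)^2=O_\PP(\vartheta)$. By Lemma \ref{L:fit} and (\ref{transfer}), $D(\widehat q)\prec\sqrt\vartheta$ with probability tending to one. So $t_n^{-C}\cR=o_\PP(\vartheta)$ by (\ref{gap}).

We can write $\widehat q_i=M'^\top W_i(\eta^0)$ for a stochastic matrix $M'$. For the hypothesis $\beta=0$, take every row of $M'$ equal to the common value of the $\widehat q_i$. Let $M=M^*$ and $x>0$. Choose $u\in\cH$ with
\[
(R_iu)_k=x\big\{(M^{-1}R_i\Delta)_k-(M^{-1}R_i\Delta)_0\big\},
\]
by taking the corresponding linear combinations of the components of $\Delta$. Since $\|M^{-1}\|_{\op}\le C$ and $\lambda J(\Delta)=o(\vartheta)$, we have $\|u\|_n^2\le Cx^2\vartheta$ with probability tending to one. The entries of $p_i-\widehat q_i$ sum to zero, so
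\begin{align*}
\sum_i(p_i-\widehat q_i)^\top R_iu
&=x\sum_i\{W_i(\eta_n)-W_i(\eta^0)\}^\top R_i\Delta+x\sum_iW_i(\eta^0)^\top(I-M'M^{-1})R_i\Delta\\
&\ge x\vartheta\{c_1-o_\PP(1)\}.
\end{align*}
A small constant $x$ gives $\Gamma(\widehat q)\ge c_1\vartheta$. Lemmas \ref{L:exp} and \ref{L:clt} now show that, with probability tending to one,
\[
2T(\widehat q)-\tau_1(\widehat q)\ge c_1\vartheta,\qquad \tau_2(\widehat q)\le\tau_1(\widehat q)\le Cd+\vartheta .
\]
Hence $S_n\ge c_1\vartheta/\sqrt{d+\vartheta}\to\infty$.

(2). We use the second-moment method of \cite{ingster}. Fix $\eta^0\in\cH_0$ satisfying Assumption \ref{A1} with $2w$. Within the span of $\varphi_1,\ldots,\varphi_{\lceil d\rceil}$, the last condition of (\ref{alt}) defines a subspace of dimension $N\asymp d$. Let $u_1,\ldots,u_N$ be a $V$-orthonormal basis of it. For $\omega\in\{\pm1\}^N$, put $\Delta_\omega=r_nN^{-1/2}\sum_j\omega_ju_j$.

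Then $V(\Delta_\omega)=r_n^2$ and $J(\Delta_\omega)\le Cr_n^2d^{2\zeta}\to0$. The norm $(V+J)^{1/2}$ is equivalent to the Sobolev norm, because $V$ is continuous and is positive definite on the null space of $J$. As $\|X_1\|_{L^2}$ is bounded, $R_1\Delta_\omega\to0$ uniformly. So $\eta_\omega=\eta^0+\Delta_\omega\in\mathcal A(r_n)$ for large $n$.

Let $\mathcal L_\omega=\prod_iW_{iZ_i}(\eta_\omega)/W_{iZ_i}(\eta^0)$, which is the likelihood ratio of $(A,Z,X)$. Under $\eta^0$, $\E\mathcal L_\omega\mathcal L_{\omega'}=(1+\chi)^n$, where
\begin{align*}
\chi&=\E\sum_a\frac{\{W_{1a}(\eta_\omega)-W_{1a}(\eta^0)\}\{W_{1a}(\eta_{\omega'})-W_{1a}(\eta^0)\}}{W_{1a}(\eta^0)}\\
&=\E\big[(R_1\Delta_\omega)^\top\Sigma(W_1(\eta^0))R_1\Delta_{\omega'}\big]+O(r_n^3)
=\frac{r_n^2}{N}\,\omega^\top\mathsf K\omega'+O(r_n^3)
\end{align*}
for a matrix $\mathsf K$ with $\|\mathsf K\|_{\op}\le1$. Here we used Taylor's formula and Assumption \ref{A3}. Since $\zeta>1/2$, we have $nr_n^3\to0$. Averaging over independent uniform $\omega$ and $\omega'$, and using $\cosh y\le e^{y^2/2}$, gives
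\[
\E\Big(2^{-N}\sum_\omega\mathcal L_\omega\Big)^2\le\exp\Big\{\frac{n^2r_n^4}{2N}+o(1)\Big\}\to1 .
\]
The mixture of these alternatives is therefore within $o(1)$ of the null law in total variation, which proves (2).
\end{proof}

\end{document}
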